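\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}

\title{Nearly Tight Approximation for Rooted Road Pricing\\ on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an undirected graph $G=(V,E)$ and a population of drivers who all start at the same vertex. Once the edges are priced, each driver buys a cheapest path to her destination, provided that her budget allows it. We want prices that maximize the revenue. This \emph{rooted} problem is the tractable subroutine inside the pricing algorithms for trees, cacti and bounded-width grids. We ask whether it stays tractable on arbitrary graphs, and determine the exponent of its approximation threshold. For $k$ distinct destinations, we give a deterministic polynomial-time $O(\sqrt{\log k/\log\log k})$-approximation. Conversely, every constant ratio is NP-hard, and for any $\varepsilon>0$ the ratio $(\log |V|)^{1/2-\varepsilon}$ is impossible unless NP has quasi-polynomial-time algorithms. The algorithm replaces the network by a cactus, built from its vertex cuts of size one and two without looking at the drivers. We determine the worst-case loss of this replacement up to a constant factor. For rooted instances on graphs that exclude a fixed minor, including grids of any width, we give a polynomial-time approximation scheme.
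\end{abstract}

\section{Introduction}

Much of the traffic on a road network can have one endpoint in common, such as a port, an airport or a city center. An operator who sets tolls for this traffic would like to charge each destination what its drivers are prepared to pay. The network gets in the way. If the road to a poor town leads through a rich one, then a high price for the rich town drives away the customers behind it, unless they are left a cheap detour. The towns on that detour must then be cheap as well. This paper studies the resulting trade-off:

\begin{quote}
The input is a connected undirected graph $G=(V,E)$, a \emph{root} $r\in V$, and a multiset $B$ of drivers $(r,v,b)$ with destination $v\neq r$ and budget $b\ge0$. Under prices $p:E\to\mathbb{R}_{\ge0}$, such a driver pays the cost of a cheapest $r$-$v$ path if that cost is at most $b$, and nothing otherwise. We seek prices that attain the largest total payment, denoted $\OPT(G)$.
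\end{quote}

The problem has so far served as a subroutine for road pricing with arbitrary endpoints, each time on a restricted class of graphs:
\begin{enumerate}[nosep]
\item On trees, Guruswami et al.~\cite{GHK05} solve it exactly. Gamzu and Segev~\cite{GS10} use this in their $O(\log|E|/\log\log|E|)$-approximation for arbitrary endpoints.
\item On cacti, in which no edge lies on two cycles, Turko and Byrka~\cite{TB23} solve it exactly and obtain the same ratio for arbitrary endpoints.
\item On grids of fixed width with the root in the top row, Constantinescu, Turko and Wattenhofer~\cite{CTW25} approximate it within any constant above $1$. This is the core of their $O(\log|E|)$-approximation for arbitrary endpoints.
\end{enumerate}

All three subroutines are dynamic programs over small separators. They do not tell us whether the rooted problem is easy because of the common endpoint or because of the graph. On general graphs, the best guarantee we know of is logarithmic. A single price gives $O(\log|E|+\log|B|)$~\cite{BBM08,CTW25}, and charging a single price only on the edges at $r$ gives $O(\log|B|)$. We are not aware of any hardness result for the rooted problem.

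\textbf{Our Contribution.} We show that a common endpoint does not make road pricing approximable within a constant, but does allow the square root of a logarithm. Under a standard complexity assumption, the exponent $1/2$ is optimal. Our ratio depends only on the number of destinations, and not on the size of the network, the number of drivers or their budgets. Behind it is a structural fact: up to this ratio, the revenue of a rooted network is determined by the way it decomposes along cuts of one or two vertices. On planar networks the hardness of approximation disappears.

\subsection{More Related Work}

\textbf{Pricing in Networks.} With arbitrary endpoints, road pricing has a polynomial-time approximation scheme (PTAS) on paths~\cite{GR16} and is APX-hard on trees~\cite{GHK05}. That hardness does not carry over to our problem, which is polynomial on trees. Stackelberg network pricing~\cite{BHK12} also has customers who buy cheapest paths, but there some edges have fixed costs. In our model every edge is priced by the operator.

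\noindent\textbf{Trees with Many Leaves.} A destination that is a leaf of the shortest-path tree can be charged more without affecting anybody else. A connected graph of minimum degree three has a spanning tree in which a quarter of the vertices are leaves~\cite{KW91}, and local search finds trees with many leaves~\cite{LR92}. We use a simple version of these arguments. However, we need leaves of large \emph{weight}. Random sampling handles weighted objectives of this kind when the vertex connectivity is logarithmic (see~\cite{HKM15}). Our main technical step deals with connectivity three.

\subsection{Our Results and Technical Overview}

Throughout, $k$ is the number of distinct destinations and logarithms are binary. Let $\Lambda(k)$ be the least integer $\Lambda\ge2$ with $\Lambda^2\log\Lambda\ge\log(2k)$. Thus $\Lambda(k)=\Theta(\sqrt{\log k/\log\log k})$.

\begin{theorem}\label{thm:alg}
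Rooted road pricing on undirected graphs has a deterministic polynomial-time algorithm with approximation ratio $O(\sqrt{\log k/\log\log k})$.
\end{theorem}

\begin{theorem}\label{thm:hard}
Rooted road pricing is NP-hard to approximate within any constant. For every $\varepsilon>0$, it has no polynomial-time $O((\log|V|)^{1/2-\varepsilon})$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. Both claims hold with one driver per destination.
\end{theorem}

\begin{theorem}\label{thm:ptas}
Rooted road pricing can be solved exactly in polynomial time on graphs of fixed treewidth. It has a PTAS on graphs that exclude a fixed minor, and in particular on grids of any width, with or without missing edges.
\end{theorem}

Section~\ref{sec:labels} restates the problem in terms of vertex labels and derives Theorem~\ref{thm:ptas} from a known decomposition theorem. Section~\ref{sec:decomp} builds from $G$ and $r$ a cactus $H$ with $V\subseteq V(H)$. We will show that, for every multiset of drivers,
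\begin{equation}\label{eq:sandwich}
\OPT(G)\;\le\;\OPT(H)\;\le\;O(\Lambda(k))\cdot\OPT(G).
\end{equation}
The cactus keeps the order of vertices that lie in series (\emph{joints}), and turns the vertices inside $3$-connected pieces (\emph{inner vertices}) into leaves. We solve $H$ exactly and transfer the solution to $G$. For joints this loses a constant factor (Section~\ref{sec:joints}).

Inner vertices are harder (Section~\ref{sec:inner}). We find a constant fraction of them, by revenue, such that each has a direct route to the root or to \emph{two} more profitable ones. We then charge each of them with probability $\rho$. A route is obstructed only where both options are charged, which has probability $\rho^2$. After some cheap repairs, a route runs this risk $O(\log k/\log(1/\rho))$ times. This is the source of the square root.

Section~\ref{sec:hard} turns the same trade-off into a lower bound. It proves Theorem~\ref{thm:hard} and shows that the factor in \eqref{eq:sandwich} is tight for our cactus.

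\section{Labelings}\label{sec:labels}

\begin{definition}
A labeling $x:V\to\mathbb{R}_{\ge0}$ is \emph{feasible} if $x(r)=0$ and every vertex $v$ is joined to $r$ by a path whose labels are at most $x(v)$. Its \emph{revenue at $v$} is $x(v)$ times the number of drivers with destination $v$ and budget at least $x(v)$.
\end{definition}

\begin{lemma}\label{lem:labels}
The feasible labelings are exactly the distances from $r$ under edge pricings. A feasible labeling $x$ is realized by $p(uv)=|x(u)-x(v)|$.
\end{lemma}
\begin{proof}
Distances are feasible, as shortest paths show. Conversely, let $x$ be feasible. Grow a tree from $r$, always attaching an adjacent vertex of least label. By feasibility, the least label outside the tree occurs next to the tree, so vertices are attached in nondecreasing order of labels. Under $p$, the tree path to $v$ costs exactly $x(v)$, and no $r$-$v$ path costs less.
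\end{proof}

Rounding positive labels up to the next budget, and capping them at the largest budget, preserves feasibility and loses no revenue. So, as for cacti~\cite{TB23}, it suffices to use $0$ and the budgets as labels.

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
A labeling with $x(r)=0$ is feasible if and only if there are ranks $n(v)\in\{1,\dots,|V|\}$ such that each $v\ne r$ has a neighbor whose pair (label, rank) is lexicographically smaller. For necessity, rank the vertices in the order of the previous proof. For sufficiency, follow smaller neighbors until reaching $r$.

This condition is local, so the standard dynamic program over a tree decomposition applies. For each vertex of a bag, the state holds its label, its rank, and a bit saying whether a smaller neighbor has been seen. The bit must be set when a vertex other than $r$ is forgotten. In the terminology of~\cite{CTW25}, the label is assumed and the smaller neighbor implements it. For treewidth $\tau$, this takes time $(|V|+|B|)^{O(\tau)}$.

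For the PTAS we follow Baker's approach~\cite{Bak94}, using~\cite[Theorem~1.2]{BLL24}: given an integer $q$ and a graph excluding a fixed minor, one can partition its vertices in polynomial time into $Z_1,\dots,Z_q$ so that, for each $i$, contracting the components of $G[Z_i]$ leaves treewidth $O(q)$. For each $i$, we discard the drivers with destination in $Z_i$, contract, and solve exactly. A feasible labeling of the contracted graph lifts to one of $G$. Conversely, a feasible labeling of $G$ stays feasible if each contracted set receives its least label. Some $Z_i$ carries at most $1/q$ of the optimal revenue, so the best of the $q$ solutions earns at least $(1-1/q)\OPT(G)$.
\end{proof}

Later we will prescribe labels $y$ only on a set $U\subseteq V\setminus\{r\}$. Call $v$ \emph{$\lambda$-reachable} if there is an $r$-$v$ path on which every $u\in U$, including $v$ itself if $v \in U$, has $y(u)\le\lambda$.

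\begin{lemma}\label{lem:extend}
If every $v\in U$ is $y(v)$-reachable, then a feasible labeling that agrees with $y$ on $U$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $x(v)$ be the least $\lambda\ge0$ for which $v$ is $\lambda$-reachable. All vertices of a path witnessing this are $\lambda$-reachable too, so $x$ is feasible. On $U$ we have $x=y$.
\end{proof}

\section{Decomposition}\label{sec:decomp}

\subsection{Chains and Cells}

We count a pair of parallel edges as $2$-connected. A \emph{network} is a graph with two \emph{poles} $s\ne t$ that becomes $2$-connected when an edge $st$ is added. Its other vertices form its \emph{interior}.

\begin{definition}
Chains and cells are networks defined by mutual recursion.
\begin{itemize}[nosep]
\item A \emph{chain} is a series composition of cells $Q_1,\dots,Q_\ell$, $\ell\ge1$, where $Q_j$ has poles $c_{j-1},c_j$. Its poles are $c_0,c_\ell$, and its \emph{joints} are $c_1,\dots,c_{\ell-1}$.
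\item A \emph{cell} with poles $s,t$ is a single edge, or arises from a \emph{skeleton} $K$ by replacing every edge with a chain. Either $K$ consists of at least two parallel $s$-$t$ edges, or $K+st$ is simple and $3$-connected. The vertices of $K$ other than $s,t$ are the \emph{inner vertices} of the cell, and the cell is their \emph{host}.
\end{itemize}
\end{definition}

Every network is a chain, and its recursive description can be computed in polynomial time. This is the decomposition into triconnected components, also known as the SPQR tree~\cite{Tut66,HT73,DT96}.

Double every bridge of $G$. This does not affect feasibility, and it makes all blocks (biconnected components) $2$-connected. The \emph{top} of a block is its vertex closest to $r$. In a block with top $a$, detach one edge from $a$ and give it a new end $a'$. The result is a network with poles $a,a'$. Decompose it and identify $a'$ with $a$ again. In this way each block becomes a chain whose two poles both equal its top. Every vertex other than $r$ is now either a joint of exactly one chain or an inner vertex of exactly one cell.

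\begin{lemma}\label{lem:facts}
\begin{enumerate}[nosep,label=(\roman*)]
\item Every path from $r$ to a vertex of a chain or cell contains one of its poles.
\item Skeletons, and cells other than single edges, are $2$-connected. For each skeleton $K$, the graph $K+st$ is $3$-edge-connected.
\item Two inner vertices of a cell never separate a third inner vertex of that cell from the top of their block.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from the definitions. For (iii), observe first that both poles of any chain or cell can be reached from the top without using its interior. This holds by top-down induction: the poles of a cell are reached through the other cells of its chain, and a skeleton stays connected when an edge is removed. Now delete two inner vertices of a cell. Since $K+st$ stays connected, every other inner vertex still reaches a pole, and hence the top.
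\end{proof}

\subsection{The Cactus}

The vertices of $H$ are those of $G$, together with a \emph{hub} $h_Q$ for every cell $Q$. The \emph{base} of a chain is $h_Q$ if the chain replaces a skeleton edge of $Q$. If the chain is a block, its base is its top. The edges of $H$ are as follows:
\begin{itemize}[nosep]
\item each inner vertex is joined to the hub of its host;
\item each chain with base $o$ contributes the cycle $o,h_{Q_1},c_1,h_{Q_2},\dots,c_{\ell-1},h_{Q_\ell},o$.
\end{itemize}
Built top-down, each new edge or cycle shares exactly one vertex with the part built before. Hence $H$ is a cactus, possibly with cycles of length two. It has treewidth at most two, so Theorem~\ref{thm:ptas} solves it exactly. The root and the drivers are those of $G$.

\begin{lemma}\label{lem:relax}
$\OPT(G)\le\OPT(H)$.
\end{lemma}
\begin{proof}
Let $x$ be feasible in $G$, and give each hub the smaller label of the two poles of its cell. By Lemma~\ref{lem:facts}(i), no vertex of a cell has a smaller label than its hub, and no vertex of a chain has a smaller label than its base. We check feasibility in $H$ top-down. An inner vertex is reached through its hub.

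Consider a chain with base $o$ and a joint $c_j$. In $G$ there is an $r$-$c_j$ path with labels at most $x(c_j)$. It contains all of $c_0,\dots,c_{j-1}$ or all of $c_{j+1},\dots,c_\ell$, say the former. Then the arc $o,h_{Q_1},c_1,\dots,h_{Q_j},c_j$ has labels at most $x(c_j)$. Finally, the hub $h_{Q_j}$ shares its label with a pole of $Q_j$. If that pole is a joint of this chain, it is adjacent to the hub. Otherwise the hub is adjacent to $o$.
\end{proof}

For the next two sections, fix an optimal feasible labeling $y$ of $H$, and let the \emph{weight} $w(v)$ be its revenue at $v$. Let $J$ be the set of joints and $Z$ the set of inner vertices of positive weight. Then $\OPT(H)=w(J)+w(Z)$ and $|Z|\le k$.

\section{Algorithm for the Joints}\label{sec:joints}

We can copy $y$ on a chain if no through traffic needs the chain and both its poles are cheap to reach. We arrange this for a constant fraction of the weight.

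\begin{lemma}\label{lem:joints}
A feasible labeling of $G$ with revenue at least $w(J)/48$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Declare each joint \emph{willing} independently with probability $1/2$. Other vertices are never willing. A willing joint is \emph{ready} if its chain is a block, or replaces a skeleton edge of a cell with no willing pole. Each joint is ready with probability at least $1/8$, and this event depends on at most three coins. By conditional expectations, fix an outcome in which the ready joints weigh at least $w(J)/8$.

In each skeleton $K$, weigh every edge by the ready joints of its chain, and take a minimum spanning tree $T_K$. We claim that the edges outside $T_K$ carry at least $1/6$ of the weight of $K$. As in~\cite{Jae79}, double all edges of $K+st$. The result is $6$-edge-connected, so it has three edge-disjoint spanning trees~\cite{NW61,Tut61}. Every edge of $K$ is missed by one of them, so some tree misses a third of the weight. If that tree uses $st$, then at least two edges of $K$ can replace $st$. Taking the lightest proves the claim.

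A chain is \emph{active} if it is a block, or replaces an edge outside $T_K$ in a cell with no willing pole. Let $U$ be the set of ready joints of active chains. Then $w(U)\ge w(J)/48$. By bottom-up induction along the trees $T_K$, every cell and every inactive chain can be \emph{crossed}: its poles are joined inside it by a path with no interior vertex in $U$.

We prove the following top-down, with reachability taken with respect to $U$ and $y$. Statement (a) and Lemma~\ref{lem:extend} then finish the proof.
\begin{enumerate}[nosep,label=(\alph*)]
\item Every $v\in V$ is $y(v)$-reachable.
\item Every cell $Q$ has a $y(h_Q)$-reachable pole.
\item A chain with base $o$ has a $y(o)$-reachable pole. If it is active, both its poles are $y(o)$-reachable.
\end{enumerate}
The root satisfies (a), and (a) for the top of a block gives (c) for the block.

Suppose that a cell $Q$ with skeleton $K$ has a $\lambda$-reachable pole $s$, where $\lambda=y(h_Q)$. If no pole is willing, then crossing the chains of $T_K$ shows that all vertices of $K$ are $\lambda$-reachable. Otherwise all chains of $K$ are inactive. Since $K-t$ is connected, all vertices of $K$ except possibly $t$ are then $\lambda$-reachable. In both cases (c) holds for the chains of $K$. Also (a) holds for each inner vertex $v$ of $Q$, since $y(v)\ge\lambda$.

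Suppose that a chain with base $o$ satisfies (c). All labels on its cycle in $H$ are at least $y(o)$. If the chain is inactive, crossing its cells shows that all its joints are $y(o)$-reachable. This gives (a) for its joints and (b) for its cells. If it is active, let $u\ne o$ be a vertex of the cycle. Since $y$ is feasible, one of the two arcs from $o$ to $u$ has labels at most $y(u)$. Start at the corresponding pole of the chain and cross the cells of this arc in order. If $u$ is a joint, this shows that $u$ is $y(u)$-reachable. If $u$ is a hub, it shows the same for a pole of its cell.
\end{proof}

\section{Algorithm for the Inner Vertices}\label{sec:inner}

Assume $Z\ne\emptyset$. We first make sure that no vertex of $Z$ is a cut vertex. Subdivide every edge of $G$ twice. For each $z\in Z$, choose a neighbor $\hat z$ of $z$ in its subdivided host, and reattach all blocks with top $z$ at $\hat z$ instead of $z$. Call the resulting graph $F$. Its blocks are subdivisions of those of $G$, and all edges of $F$ at $z\in Z$ lie in the host of $z$.

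\begin{definition}
A set $S\subseteq Z$ is \emph{exposed} if every $z\in S$ is joined to $r$ by a path in $F$ that avoids $S\setminus\{z\}$.
\end{definition}

\begin{lemma}\label{lem:exposed}
Given an exposed set $S$, a feasible labeling of $G$ with revenue at least $w(S)$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $z\in S$ and let $P$ be an $r$-$z$ path in $F$ avoiding $S\setminus\{z\}$. Contracting all edges $u\hat u$ turns $F$ into a subdivision of $G$, and $P$ into a walk. Suppose this walk visits some $u\in S\setminus\{z\}$. Then $P$ visits $\hat u$ but not $u$. Outside the reattached blocks, $\hat u$ has only one neighbor besides $u$. So $P$ enters one of these blocks, and cannot return. Thus $z$ lies in or below a block with top $u$. Then $u$ separates $z$ from $r$ in $H$, and $y(u)\le y(z)$. Now apply Lemma~\ref{lem:extend} with $U=S$.
\end{proof}

It remains to find an exposed set of weight $\Omega(w(Z)/\Lambda(k))$. We begin without weights.

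\subsection{Exposing Many Vertices}

\begin{lemma}\label{lem:many}
Every $Y\subseteq Z$ has an exposed subset of size at least $|Y|/28$, which can be found in polynomial time.
\end{lemma}
\begin{proof}
Assume $Y\neq\emptyset$ and put $Y^+=Y\cup\{r\}$. Let $\Gamma$ be the simple graph on $Y^+$ in which two vertices are adjacent if $F$ joins them by a path with no interior vertex in $Y^+$. The leaves of a spanning tree of $\Gamma$, other than $r$, form an exposed set.

We claim that $\Gamma$ has no path $z_0,z_1,\dots,z_6$ in which $z_1,\dots,z_5$ belong to $Y$ and have degree two in $\Gamma$. Suppose it does, and let $1\le i\le5$. The vertices $z_{i-1}$ and $z_{i+1}$ are not adjacent in $\Gamma$. Hence some edge of $F$ at $z_i$ enters a component of $F-Y^+$ whose neighbors are exactly $z_{i-1},z_i$, and another enters a component whose neighbors are exactly $z_i,z_{i+1}$. The host of $z_i$ is $2$-connected, so it has a cycle through both edges. The vertices of $Y^+$ on this cycle include $z_{i-1},z_i,z_{i+1}$ and form a cycle of $\Gamma$, which must contain $z_1,\dots,z_5$. So each of the five hosts contains all five vertices.

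Let $Q$ be an inclusion-minimal one among these hosts. At least three of the five vertices are not poles of $Q$. Their hosts are contained in $Q$, and therefore equal $Q$. The outer two of three such vertices separate the middle one from $r$ in $\Gamma$, and hence in $F$. This contradicts Lemma~\ref{lem:facts}(iii) and proves the claim.

Take any spanning tree $T$ of $\Gamma$. Call $v$ \emph{deep} if all vertices within distance two of $v$ in $T$ have degree two in $T$. Suppose a deep vertex $v$ has an edge $vu\notin T$, and let the $v$-$u$ path in $T$ begin with $v,v',v''$. Replace $v'v''$ by $vu$. If $v''\ne u$, this creates two leaves and destroys at most one. If $v''=u$, it creates one and destroys none. Repeat until all deep vertices have degree two in $\Gamma$.

If $T$ now has $\ell$ leaves, it splits into at most $2\ell-3$ maximal paths whose interior vertices have degree two in $T$. A path with $14$ or more interior vertices would have ten consecutive deep ones, and so five consecutive deep ones different from $r$. The claim excludes this. Counting edges gives $|Y|\le14(2\ell-3)\le28(\ell-1)$.
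\end{proof}

\subsection{Two Heavier Parents}

Let $Z'$ consist of the vertices of $Z$ of weight at least $w(Z)/(2k)$, so that $w(Z')\ge w(Z)/2$. Order $Z'$ by nonincreasing weight. The word \emph{earlier} refers to this order.

\begin{lemma}\label{lem:parents}
In polynomial time we can find $A\subseteq Z'$ with $w(A)=\Omega(w(Z))$ and the following property. Using paths of $F$ with no interior vertex in $A$, each $z\in A$ is joined to $r$, or is joined to two distinct earlier vertices of $A$.
\end{lemma}

If $z$ is joined to $r$ in this way, it has no parents. Otherwise we fix two such vertices as its \emph{parents}.

\begin{proof}
Let $C=1009$. Split $Z'$, in order, into groups $Y_0,\dots,Y_d$ with $|Y_i|=C^i$ and a remainder of fewer than $C^{d+1}$ vertices. Let $m_i$ be the least weight in $Y_i$, and put $\Psi=\sum_i C^im_i$. The group or remainder following $Y_i$ weighs at most $C^{i+1}m_i$, so $w(Z')\le(C+1)\Psi$. We write $Y_{<i}=\bigcup_{j<i}Y_j$, and similarly for other indexed sets.

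\emph{Step 1: guards.} By Lemma~\ref{lem:many}, choose exposed sets $L_i\subseteq Y_i$ with $|L_i|\ge C^i/28$. For $z\in L_i$, follow a path from $z$ to $r$ avoiding $L_i\setminus\{z\}$, and stop at its first vertex in $Y_{<i}\cup\{r\}$. Let $P_z$ be this path without $z$. Its first vertex is the \emph{anchor} of $z$, and its last vertex is the \emph{guard} of $z$.

Color $\bigcup_iL_i$ in order with two colors, so that each vertex differs from its guard whenever the guard is colored. One color class $I$ satisfies $\sum_im_i|I_i|\ge\Psi/56$, where $I_i=I\cap L_i$. For $z\in I_i$, the path $P_z$ avoids all of $I_{\le i}$.

\emph{Step 2: reconnection.} We choose $A_i\subseteq I_i$ for $i=0,\dots,d$ in turn. Let $F_i=F-A_{<i}$. We maintain the following for each $z\in A_{<i}$. Its anchor lies in $F_i$, in a component that contains either $r$ or two designated \emph{contacts} of $z$. The contacts may coincide, and are adjacent to two distinct chosen vertices from groups before that of $z$. At the end, this invariant gives the required property for $A=\bigcup_iA_i$.

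At stage $i$, \emph{mark} the following vertices of $F_i$:
\begin{itemize}[nosep]
\item the root, and the anchors and contacts of all vertices of $A_{<i}$;
\item all vertices of $Y_{<i}\setminus A_{<i}$;
\item in each component of $F_i$ that meets $Y_{<i}$ but misses $r$, two vertices (possibly equal) that are adjacent to two distinct vertices of $A_{<i}$.
\end{itemize}
The last choice is possible because $F$ is connected and no vertex of $Z$ is a cut vertex. Apart from $r$, at most $3|Y_{<i}|$ vertices are marked.

Initialize $A_i$ as the set of unmarked vertices of $I_i$. Call a component of $F_i-A_i$ marked if it contains a marked vertex. For $z\in A_i$, the path $P_z$ lies in $F_i-A_i$ and ends at a marked vertex. Hence the anchor of $z$ lies in a marked component.

Suppose that some path in $F_i$ joins two different marked components. Consider those of its vertices that lie in a marked component or in $A_i$. Assign the former to their own component, and the latter to the component of their anchor. Among these vertices, some two consecutive ones have different assignments. Remove from $A_i$ whichever of the two belong to it. This merges two marked components. After at most $3|Y_{<i}|$ such repairs, marked vertices that are connected in $F_i$ are also connected in $F_i-A_i=F_{i+1}$.

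The invariant therefore survives for $A_{<i}$. The anchor of a new vertex $z\in A_i$ is connected in $F_{i+1}$ to its guard. It is thus connected to $r$, or to the two vertices marked under the third rule in the guard's component of $F_i$. In the second case, these become the contacts of $z$.

Finally, $|A_i|\ge|I_i|-9|Y_{<i}|\ge|I_i|-9C^i/1008$. Hence $w(A)\ge\Psi/56-\Psi/112=\Psi/112$.
\end{proof}

\subsection{Sampling}

\begin{lemma}\label{lem:sample}
An exposed set $S\subseteq A$ with $w(S)\ge w(A)/(8\Lambda(k))$ can be found in deterministic polynomial time.
\end{lemma}
\begin{proof}
Let $\Lambda=\Lambda(k)$ and $\rho=1/(4\Lambda)$. The \emph{band} of $u\in A$ is $\lfloor\log_\Lambda(w(Z)/w(u))\rfloor$. It lies between $0$ and $\log(2k)/\log\Lambda\le\Lambda^2$, and passing to an earlier vertex never increases it.

If $u$ has parents, we name them $\pi(u)$ and $\pi'(u)$ as follows. If exactly one lies in the band of $u$, that one is $\pi'(u)$. Otherwise $\pi'(u)$ is the earlier one. Call $u$ \emph{cheap} if $\pi'(u)$ lies in the band of $u$.

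Put each vertex of $A$ into a set $X$ independently with probability $\rho$. Let $X'$ contain $\pi'(u)$ for every cheap $u$ with both parents in $X$. The vertices of $X'$ will be given up. Their expected weight is at most
\begin{equation}\label{eq:release}
\sum_{u\text{ cheap}}\rho^2\,w(\pi'(u))\;\le\;\rho^2\Lambda\,w(A)\;=\;\rho\,w(A)/4.
\end{equation}

\emph{The walk.} From each $z\in A$ we run a walk on $A$. It \emph{succeeds} on reaching a vertex without parents. At any other vertex $u$ it proceeds as follows.
\begin{enumerate}[nosep]
\item Inspect $\pi(u)$, and move there if $\pi(u)\notin X$.
\item Otherwise, if $u$ is cheap, move to $\pi'(u)$ without inspecting it.
\item Otherwise inspect $\pi'(u)$, and move there if $\pi'(u)\notin X$.
\end{enumerate}
An inspected vertex of $X$ is \emph{pending} while its band is smaller than that of the current position. The walk \emph{aborts} as soon as two vertices are pending. This covers the case in which no rule gives a move, because both parents then lie in $X$ and in smaller bands.

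Let $S$ be the set of vertices of $X\setminus X'$ whose walk succeeds. Every vertex that a walk moves to is outside $X$ or inside $X'$. Concatenating the paths of Lemma~\ref{lem:parents} therefore shows that $S$ is exposed.

\emph{The probability of aborting.} When the walk is in band $j$, define
\[
\Phi=\begin{cases}
4\rho^2j&\text{if no vertex is pending,}\\
4\rho^2j+2\rho\,(j-i)&\text{if one vertex is pending, in band }i,\\
1&\text{if the walk has aborted.}
\end{cases}
\]
The walk always moves to earlier vertices, so a vertex inspected for a second time lies in $X$. Consequently, $\Phi$ changes only at the first inspection of a vertex in a band $j'<j$, counted together with the move it causes. Given the history, that vertex lies in $X$ with probability $\rho$.

If no vertex is pending, the expected change of $\Phi$ is
\[
\rho\cdot2\rho\,(j-j')-(1-\rho)\cdot4\rho^2(j-j')\le0.
\]
If one is pending, then with probability $\rho$ the walk aborts and $\Phi$ grows by at most $1$. Otherwise the walk moves to band $j'$, and the term $2\rho(j-i)$ falls to $2\rho\max(0,j'-i)$, a drop of at least $2\rho$. The expected change is at most $\rho-2\rho(1-\rho)\le0$.

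So $\Phi$ is a nonnegative supermartingale, and the walk aborts with probability at most $4\rho^2\Lambda^2=1/4$. The walk from $z$ never inspects $z$, so its outcome is independent of whether $z\in X$. By \eqref{eq:release}, the quantity
\[
\sum_{z\in X}w(z)\,\mathbf 1[\text{the walk from $z$ succeeds}]-\sum_{u\text{ cheap}}w(\pi'(u))\,\mathbf 1[\pi(u),\pi'(u)\in X]
\]
has expectation at least $\rho\,w(A)/2=w(A)/(8\Lambda)$. It is a lower bound on $w(S)$.

\emph{Derandomization.} We apply conditional expectations to this quantity. On arrival at a vertex, the only past inspections that can still matter are those of earlier vertices. Such a vertex lies in $X$ and was pending when first inspected. Indeed, if the walk finds $\pi(u)\in X$ in the band of $u$, it moves past it to the earlier vertex $\pi'(u)$. So such a vertex is either pending now, or was pending just before the walk entered its current band. There is at most one of each kind. The walk is thus an acyclic Markov chain with $O(|A|^3)$ states, also after some of the coins are fixed. Its success probability can be computed by dynamic programming.
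\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Build $H$ and compute $y$. Lemma~\ref{lem:joints} gives revenue $w(J)/48$, and Lemmas~\ref{lem:exposed}, \ref{lem:parents} and~\ref{lem:sample} give revenue $\Omega(w(Z)/\Lambda(k))$. The better labeling earns $\Omega(\OPT(H)/\Lambda(k))$, and Lemma~\ref{lem:labels} turns it into prices. With Lemma~\ref{lem:relax}, this proves the theorem and \eqref{eq:sandwich}.
\end{proof}

\section{Lower Bounds}\label{sec:hard}

\subsection{Towers}

Let $\Gamma$ be a loopless multigraph with $\nu$ vertices and $M$ edges, and let $2\le D\le M$. The \emph{tower} of depth $D$ over $\Gamma$ is made of \emph{stars}. A star has a center and $\nu$ \emph{gates} adjacent to it, one for each vertex of $\Gamma$. Level $0$ has one star, whose center is $r$. A star on level $i<D-1$ has one child star on level $i+1$ for each edge $uv$ of $\Gamma$. The center of this child is adjacent to the gates $u$ and $v$ of its parent. Each gate on level $i$ is the destination of one driver with budget $M^{-i}$. Thus the budgets on each of the $D$ levels sum to $\nu$.

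\begin{lemma}\label{lem:tower}
\begin{enumerate}[nosep,label=(\roman*)]
\item If $\Gamma$ has an independent set of size $\alpha\nu$, then the tower has $\OPT\ge\alpha\nu D$.
\item Let $\theta,L>0$. Suppose that every set of $\delta\nu$ vertices of $\Gamma$ with $\delta\ge\theta$ spans at least $\delta^2M/L$ edges. Then the tower has $\OPT\le\nu\,(1+\theta D+L/\theta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), label the gates of the independent set with their budgets in every star, and all other vertices with $0$. Each center other than $r$ is adjacent to a gate of its parent with label $0$, so this labeling is feasible.

For (ii), fix a feasible labeling. A gate on level $i$ is \emph{high} if its label exceeds $M^{-i-1}$. The other gates pay at most $\nu D/M\le\nu$ in total. If the center of a star is attached to two high gates of its parent, then no driver of that star or its descendants can afford her trip. Call all these stars \emph{dead}, and the others \emph{live}.

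For a live star $\sigma$ on level $i$, put $a_\sigma=M^{-i}$. Let $\delta_\sigma$ be the fraction of its gates that are high, and $\gamma_\sigma$ the fraction of the edges of $\Gamma$ that they span. Summing over live stars, $\sum a_\sigma\le D$. Moreover, $\sum a_\sigma\gamma_\sigma\le1$. To see this, descend from the root, choosing a uniformly random edge of $\Gamma$ on each of the $D$ levels. Then $a_\sigma\gamma_\sigma$ is the probability that the first edge with two high ends is chosen at $\sigma$.

By hypothesis, either $\delta_\sigma<\theta$ or $\gamma_\sigma\ge\theta\delta_\sigma/L$. So $\delta_\sigma\le\theta+L\gamma_\sigma/\theta$, and the high gates pay at most $\nu\sum a_\sigma\delta_\sigma\le\nu(\theta D+L/\theta)$.
\end{proof}

\begin{lemma}\label{lem:gap}
There are instances with arbitrarily large $k$ and $\OPT(H)=\Omega(\Lambda(k))\cdot\OPT(G)$.
\end{lemma}
\begin{proof}
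Let $G$ be the tower of depth $D=\binom\nu2$ over the clique $K_\nu$, where $\nu\ge3$. Lemma~\ref{lem:tower}(ii) applies with $\theta=2/\nu$ and $L=2$, so $\OPT(G)\le2\nu^2$.

Each block of $G$ has a center as its top, and is a doubled bridge or a subdivision of $K_{\nu+1}$. One of its gates is the only joint of the block's chain, and any others are inner vertices. Hence $H$ stays connected when all gates are deleted, and each gate is adjacent to a hub. So in $H$ all drivers can be charged their budgets, and $\OPT(H)=\nu D$. The ratio is $\Omega(\nu)$, while $\log k=O(\nu^2\log\nu)$.
\end{proof}

\subsection{Hardness of Approximation}

We need graphs for which the two cases of Lemma~\ref{lem:tower} are hard to tell apart. We use a product of the graph of Feige et al.~\cite{FGL96}, with suitable edge multiplicities.

The starting point is the PCP of Samorodnitsky and Trevisan~\cite{ST00}. For every fixed integer $h\ge3$, each language in NP has a verifier that uses logarithmically many random bits and reads $q=h^2+2h$ proof bits. It has at most $4^h$ accepting views per random string, completeness at least $1/2$, and soundness at most $2^{1-h^2}$.

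List the accepting views of all random strings, and call the list $W$. Each view is an assignment to at most $q$ Boolean variables. If there are fewer than half as many views as random strings, the input is a no-instance. Otherwise, with $c=2^{-2h-1}$ and $s=2^{2-h^2}\le1/16$:
\begin{itemize}[nosep]
\item in a yes-instance, some assignment agrees with at least $c|W|$ views;
\item in a no-instance, every assignment agrees with at most $s|W|$ views.
\end{itemize}

Let $f_\xi>0$ be the fraction of views that involve the variable $\xi$, so $\sum_\xi f_\xi\le q$. For a positive multiple $t$ of $4$, let $\Gamma$ have vertex set $W^t$, and put $\nu=|W|^t$. For every coordinate $j$, every variable $\xi$, and all $u,v\in W^t$ such that $u_j$ sets $\xi=0$ and $v_j$ sets $\xi=1$, add $\lceil1/f_\xi\rceil$ edges $uv$. The number of edges satisfies
\begin{equation}\label{eq:edges}
M\;\le\;t\sum_\xi\frac{2}{f_\xi}\cdot\frac{(f_\xi\nu)^2}{4}\;\le\;\frac{tq\nu^2}{2}.
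\end{equation}
If there are no edges, all views are consistent and the input is a yes-instance. So assume $M\ge1$.

\begin{lemma}\label{lem:pcp}
In a yes-instance, $\Gamma$ has an independent set of size at least $c^t\nu$. In a no-instance, it satisfies the hypothesis of Lemma~\ref{lem:tower}(ii) with $\theta=s^{t/4}$ and $L=2tq^2$.
\end{lemma}
\begin{proof}
The tuples of views that agree with one fixed assignment form an independent set, which proves the first claim.

In a no-instance, let $S\subseteq W^t$ have size $\delta\nu$ with $\delta\ge\theta$. Let $\mu_j$ be the distribution of the $j$-th coordinate of a uniform element of $S$, and let $\upsilon$ be uniform on $W$. By subadditivity of entropy,
\[
\sum_j\KL(\mu_j\,\|\,\upsilon)\le\log(1/\delta)\le\tfrac t4\log(1/s).
\]
Fix $j$ such that $\mu=\mu_j$ has $\KL(\mu\,\|\,\upsilon)\le\frac14\log(1/s)$.

Give each variable the value that a view drawn from $\mu$ is more likely to assign to it. Let $g_\xi$ be the probability that such a view assigns the opposite value to $\xi$. Let $W'$ be the set of views that agree with our assignment, so $\upsilon(W')\le s$. The data processing inequality gives $\KL(\mu\,\|\,\upsilon)\ge\mu(W')\log(1/s)-1$. Hence $\mu(W')\le\frac14+\frac1{\log(1/s)}\le\frac12$, and so $\sum_\xi g_\xi\ge\frac12$.

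By Cauchy--Schwarz, the number of edges inside $S$ that come from coordinate $j$ is at least
\[
\sum_\xi\frac{(g_\xi\,\delta\nu)^2}{f_\xi}\;\ge\;\delta^2\nu^2\,\frac{(\sum_\xi g_\xi)^2}{\sum_\xi f_\xi}\;\ge\;\frac{\delta^2\nu^2}{4q}.
\]
By \eqref{eq:edges}, this is at least $\delta^2M/(2tq^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $D=\theta^{-2}=s^{-t/2}$, so that $t=\Theta(\log D)$. Replace each edge of $\Gamma$ by $D$ parallel copies. This preserves Lemma~\ref{lem:pcp} and ensures $M\ge D$. Build the tower of depth $D$.

We have $c^t=D^{-\eta}$ with $\eta=(4h+2)/(h^2-2)$, which is as small as we like for large $h$. By Lemma~\ref{lem:tower}, a yes-instance has $\OPT\ge\nu D^{1-\eta}$, and a no-instance has $\OPT\le3L\nu\sqrt D$. Since $L=O(\log D)$, the ratio is at least $D^{1/2-2\eta}$ for large $D$.

The tower has $N\le(\nu+1)M^D$ vertices and can be written down in time polynomial in $N$. For an input of length $n$, we get $\log N=O(D\log D\log n)$. If $t$ is a large constant, the reduction is polynomial and the ratio exceeds any prescribed constant.

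For the second claim, take the least $t$ with $D\ge(\log n)^{1/\eta}$. Then $D$ is polylogarithmic in $n$, so the reduction is quasi-polynomial. Also $\log N\le D^{1+2\eta}$ for large $n$. The ratio is therefore at least $(\log N)^{1/2-3\eta}$, and it suffices to choose $h$ with $3\eta<\min(\varepsilon,1/2)$.
\end{proof}

\section{Conclusion and Future Work}

Rooted road pricing is polynomial for fixed treewidth and has a PTAS when a fixed minor is excluded. On general graphs its best possible ratio is $(\log k)^{1/2+o(1)}$, unless NP has quasi-polynomial-time algorithms. Lemma~\ref{lem:gap} shows that no rounding of our cactus can beat $\sqrt{\log k/\log\log k}$, but we do not know whether this is also the exact threshold for efficient algorithms. We have made no attempt to optimize the constant in Theorem~\ref{thm:alg}, and it is large.

Two extensions seem worth studying. With one-way roads the description by labels survives, but the decomposition into chains and cells does not. With several origins, treating each separately loses a factor equal to their number, and it would be interesting to know how much of that loss is necessary.

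\end{document}
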